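# When Unlabeled Data Degrade Maximum Likelihood in Correct Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies semi-supervised maximum likelihood when the model is correct and the class densities range over an infinite-dimensional convex set. We consider two classes, densities bounded away from zero on a compact space, and a true marginal strictly inside the constraints. For uniformly convex balls whose entropy is polynomial of order less than two, enough unlabeled data force the two estimated class densities to coincide, at every such true distribution. For the ball of any continuous reproducing kernel, we give a necessary and sufficient condition for consistency, and we find the limit of the estimator at the transition. We also show that two models of almost the same size can behave in opposite ways.

## 1. Introduction

Generative classifiers offer a simple way to use unlabeled data: add their log-likelihood to that of the labeled data, and maximize. Cozman, Cohen and Cirelo (2003) showed that this can increase classification error, and they traced the effect to modeling errors. Their account has a reassuring side, which Yang and Priebe (2011) state as follows: "Unlabeled observations are always beneficial to classification if the model we assume is correct." It also suggests a remedy, namely to enlarge the model until it contains the truth.

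We show that this remedy can fail completely. Our models are correct, their likelihoods are concave, and labeled data alone lead to the Bayes error. Yet with enough unlabeled data the estimated class densities become equal. If the classes have unequal probabilities, the classifier then returns the majority class for every input.

The cause is geometric. The unlabeled likelihood rewards a marginal density for fitting sampling noise, and this pushes the marginal to the boundary of the model. In a round model, a mixture of two distinct densities cannot reach the boundary. The estimator must therefore choose between fitting noise and separating the classes.

Sections 2 and 3 give the setting and review earlier work. Section 4 contains the main results, which assume that the true marginal lies strictly inside the constraints. Theorem 1 proves the collapse, and locates its threshold, for all round models satisfying a standard entropy condition. Theorems 2 and 3 treat the ball of an arbitrary continuous kernel, with no condition on its eigenvalues $\mu_j$. With $n$ labeled and $m$ unlabeled samples, the error converges to the Bayes error at all such distributions if and only if

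$$\sum_j \frac{m\mu_j}{(m\mu_j+n)^2}\to 0 .$$

Consequently, such a model tolerates any amount of unlabeled data exactly when the number of eigenvalues in an interval $[t,2t]$ is bounded in $t$. Section 5 gives two ways to avoid the collapse.

## 2. Semi-Supervised Learning with Convex Models

The class variable $C$ takes values 1 and 2. The observable $X$ lies in a compact metric space $\mathcal X$, and densities are taken with respect to a probability measure $\nu$ of full support.

Let $K$ be a convex symmetric set of continuous functions with $\int u\,d\nu=0$, compact in the supremum norm. We write $\|\cdot\|$ for the norm whose unit ball is $K$, and $\|\cdot\|_2$ for the norm of $L^2(\nu)$. Fix $b\in(0,1/2)$. The model is

$$p(c,x\mid\theta)=\eta_c\,(1+u_c(x)),\qquad \eta_1=\eta,\quad \eta_2=1-\eta,$$

where $\theta=(\eta,u_1,u_2)$ ranges over the compact set

$$\Theta=\{\theta:\ \eta\in[b,1-b],\ \ u_c\in K,\ \ 1+u_c\ge b\}.$$

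Convergence of parameters means convergence of $\eta$ and uniform convergence of $u_1,u_2$. The classifier selects the class with the larger $p(c,x\mid\theta)$, and $e(\theta)$ is its probability of error.

The model is correct: data are generated by some $\theta^\circ\in\Theta$. The true marginal is $f=1+h$, where $h=\eta_1^\circ u_1^\circ+\eta_2^\circ u_2^\circ$. We call $\theta^\circ$ *interior* if $\|h\|<1$ and $\min f>b$. Let $\Theta_f$ be the set of parameters with marginal $f$. It contains $\theta^\circ$, and it also contains

$$\theta^\flat=(\eta^\circ,h,h),$$

under which $X$ is independent of $C$.

We observe the first $n$ terms of an i.i.d. labeled sequence, and the first $m$ terms $x_1,\dots,x_m$ of an independent i.i.d. unlabeled sequence. Limits are taken as $n\to\infty$, with $m=m(n)\ge1$ arbitrary. Let $J_n(\theta)$ be the average of $\log p(c,x\mid\theta)$ over the labeled samples. Put $v_\theta=\eta_1u_1+\eta_2u_2-h$ and

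$$\Lambda(v)=\sum_{i=1}^m\log\Big(1+\frac{v(x_i)}{f(x_i)}\Big),$$

with value $-\infty$ if some argument is not positive. Up to a constant, the log-likelihood is

$$nJ_n(\theta)+\Lambda(v_\theta). \tag{1}$$

The estimator $\hat\theta$ is any measurable maximizer of (1). In the variables $(\eta_c,\eta_cu_c)$ this is a concave problem on a convex set, so local maxima play no role.

The functions $J_n$ are uniformly bounded. By compactness they converge uniformly, almost surely, to $J(\theta)=E[\log p(C,X\mid\theta)]$, whose only maximizer is $\theta^\circ$. Comparing $\hat\theta$ with $\theta^\circ$ in (1) gives

$$\max_\theta\Lambda(v_\theta)=o_P(n)\quad\Longrightarrow\quad\hat\theta\to\theta^\circ\text{ in probability.} \tag{2}$$

The estimator is *consistent* if $\hat\theta\to\theta^\circ$ in probability, in which case $e(\hat\theta)$ tends to the Bayes error. It *collapses* if $\hat\theta\to\theta^\flat$ in probability. For $\eta^\circ\neq1/2$, collapse implies that the classifier is constant with probability tending to one, with error $\min(\eta^\circ,1-\eta^\circ)$. A model is *immune* if the estimator is consistent for every interior $\theta^\circ$ and every sequence $m(n)$.

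## 3. Can Unlabeled Data Degrade a Correct Model?

Cozman et al. (2003) raise this question and answer it negatively for regular, identifiable, finite-dimensional models. Their argument is that unlabeled samples add Fisher information, as in O'Neill (1978), Castelli and Cover (1996), and Zhang and Oles (2000). They also ask for necessary and sufficient conditions for degradation.

Their main theorem concerns a fixed fraction $\lambda$ of labeled samples. It identifies the limit of the estimator as the maximizer of

$$\lambda E[\log p(C,X\mid\theta)]+(1-\lambda)E[\log p(X\mid\theta)]. \tag{3}$$

For a correct model and any $\lambda>0$, this maximizer is the truth; see also Dillon et al. (2010). Subsequent work quantified the effect of modeling errors (Sinha & Belkin, 2007; Yang & Priebe, 2011) and built estimators that resist it (Fox-Roberts & Rosten, 2014; Loog, 2016). Mey and Loog (2019) survey these results.

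There are signs that modeling error is not the only danger. The result closest in spirit to ours is due to Nadler et al. (2009), who show that graph Laplacian regularization can degenerate to a constant as unlabeled data accumulate. The fault there is a penalty too weak to control values at the labeled points. Our classes are equicontinuous and do not have that defect. Theis et al. (2016) mention overfitting, informally, as a possible cause of failure for generative semi-supervised learning. It is also known that estimators of maximum likelihood type can have suboptimal rates (Birgé & Massart, 1993; Chatterjee, 2014).

Our models are infinite-dimensional, and their mixtures are not identifiable, so our results do not contradict the classical ones. The loss of identifiability is hard to avoid: if the class densities range freely over a convex set, then $\theta^\flat$ is always available.

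Our strategy is to study the Lagrange multiplier of the constraint that defines $K$. Per sample, such multipliers are expected to vanish in a correct model (Fukasawa, 2026). But in (1) the multiplier must be compared with $n$, and a quantity that is $o(m)$ may still be much larger than $n$.

## 4. Asymptotics of Correct Models

Throughout this section $\theta^\circ$ is interior. The symbol $\lesssim$ hides constants that depend only on the model and on $\theta^\circ$. "With high probability" means with probability tending to one. To prove convergence in probability, we freely pass to subsequences on which countably many such statements hold eventually, almost surely.

We use two known inequalities. For the first, suppose that a uniformly bounded class of functions $g$ is covered by $\exp(O(\epsilon^{-\alpha}))$ supremum-norm balls of radius $\epsilon$, where $0<\alpha<2$. If $Eg^2\le\delta^2$ on the class and $m^{-1/(2+\alpha)}\lesssim\delta\lesssim1$, then (van der Vaart & Wellner, 1996, Lemma 3.4.2)

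$$E\sup_g\Big|\sum_{i\le m}(g(x_i)-Eg)\Big|\lesssim\sqrt m\,\delta^{1-\alpha/2}. \tag{4}$$

For the second, let $t_1,\dots,t_N\in\mathbb R^m$ have mutual Euclidean distances at least $a$ and entries bounded in absolute value by $s$. For independent random signs $\sigma_i$ and a universal constant $L$ (Talagrand, 2021, Section 6.4),

$$E\max_j\sum_i\sigma_it_{ji}\ \ge\ L^{-1}\min\big(a\sqrt{\log N},\ a^2/s\big). \tag{5}$$

We first check that the marginal itself is estimated correctly.

**Lemma 1** *If $m/n\to\infty$, the following hold almost surely.*

*(i) Every sequence $v$ with $\|v\|\le2$ and $\Lambda(v)\ge-O(n)$ tends to zero uniformly.*

*(ii) Every limit point $\theta^*$ of $\hat\theta$ lies in $\Theta_f$ and satisfies $J(\theta^*)\ge J(\theta^\flat)$. If $u_1^*=u_2^*$, then $\theta^*=\theta^\flat$.*

*Proof.* On a bounded range, $\log(1+a)\le a-\gamma a^2$ for some $\gamma>0$. The strong law holds for $v/f$ and $(v/f)^2$ uniformly on the compact set $2K$, and $E[v/f]=0$. Hence, uniformly on $2K$,

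$$\Lambda(v)/m\le-\gamma\int v^2/f\,d\nu+o(1).$$

The sequence in (i) thus tends to zero in $L^2(\nu)$, and by compactness it does so uniformly.

Comparison with $\theta^\circ$ shows that (i) applies to $v_{\hat\theta}$, so $\theta^*\in\Theta_f$. The parameter $(\eta^\circ,h+v_{\hat\theta},h+v_{\hat\theta})\in\Theta$ has the same marginal as $\hat\theta$, so its value of $J_n$ is at most $J_n(\hat\theta)$. It tends to $\theta^\flat$, which gives $J(\theta^*)\ge J(\theta^\flat)$. Finally, if $u_1^*=u_2^*$ then both equal $h$, and $J(\eta,h,h)$ is maximized only at $\eta=\eta^\circ$. ∎

**Model is round** Call $K$ *round* if for every $\epsilon>0$ there is $\delta>0$ such that

$$u,u'\in K,\quad\|u-u'\|_\infty\ge\epsilon\quad\Longrightarrow\quad\|(u+u')/2\|\le1-\delta .$$

Uniform convexity of the norm implies roundness, because $\|u\|_\infty\lesssim\|u\|$. We measure the size of $K$ by the following condition.

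**(E)** There are $\alpha\in(0,2)$ and $L_1,L_2>0$ such that, for all small $\epsilon$, $K$ contains at least $\exp(L_1\epsilon^{-\alpha})$ functions at mutual $L^2(\nu)$ distance at least $\epsilon$, and is covered by at most $\exp(L_2\epsilon^{-\alpha})$ supremum-norm balls of radius $\epsilon$.

For example, take a mean-zero ball of the Sobolev space $W^{s,q}$ on the $d$-dimensional torus, with $1<q<\infty$ and integer $s>\max(d/q,d/2)$. It is round (Clarkson, 1936) and satisfies (E) with $\alpha=d/s$ (Birman & Solomjak, 1967).

**Theorem 1** *Suppose $K$ satisfies (E) and $\theta^\circ$ is interior. Let $a_m=m^{\alpha/(2+\alpha)}$.*

*(a) If $a_m/n\to0$, the estimator is consistent.*

*(b) If $K$ is round and $a_m/n\to\infty$, the estimator collapses.*

*Proof.* Put $\epsilon_m=m^{-1/(2+\alpha)}$, so that $a_m=m\epsilon_m^2=\epsilon_m^{-\alpha}$. For $r\ge\|h\|$ define

$$w(r)=\max\{\Lambda(v):\ \|h+v\|\le r,\ f+v\ge b\}.$$

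This function is concave and nondecreasing, and $w(1)=\max_\theta\Lambda(v_\theta)$.

*Upper bound.* The functions $\log(1+v_\theta/f)$ are Lipschitz in $v_\theta$, so they inherit the covering bound in (E). Their second moments are $\lesssim\|v_\theta\|_2^2$, and their means are at most $-\gamma\|v_\theta\|_2^2$ for some $\gamma>0$. By (4), the supremum of $|\Lambda-E\Lambda|$ over $\|v_\theta\|_2\le2^k\epsilon_m$ has expectation $\lesssim2^ka_m$. Markov's inequality on dyadic shells gives

$$P(w(1)>Ta_m)\lesssim\frac1T+\sum_{k\ge1}\frac{2^k}{T+\gamma4^{k-1}} .$$

The right side tends to zero as $T\to\infty$. Thus $w(1)=O_P(a_m)$, a bound of the kind obtained by Wong and Shen (1995). Part (a) follows from (2).

*Lower bound.* Let $m\to\infty$. We claim that for every $T$ there is $r>1$ such that $w(r)\ge Ta_m$ with high probability.

Choose $D$ with $L_2D^{-\alpha}\le L_1/2$. Fix $Q\ge1$ and let $\epsilon=\epsilon_m/Q$. By (E) and the pigeonhole principle, some supremum-norm ball of radius $D\epsilon$ contains $N=\lceil\exp(L_1Q^\alpha a_m/2)\rceil$ members of $K$ that are $\epsilon$-separated in $L^2(\nu)$. Subtract one of them from all, and multiply by $Q$. We obtain $v_1,\dots,v_N$ with

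$$\|v_j\|\le2Q,\qquad\|v_j\|_\infty\le2D\epsilon_m,\qquad\|v_j-v_l\|_2\ge\epsilon_m\quad(j\ne l).$$

Let $t_{ji}=v_j(x_i)/f(x_i)$. For $j\neq l$, the variables $(t_{ji}-t_{li})^2/\epsilon_m^2$ are bounded, and their means are bounded away from zero, uniformly in $Q$. Since $\log N=o(m)$, Hoeffding's inequality and a union bound show that with high probability the vectors $t_j$ have mutual distances $\gtrsim\sqrt{a_m}$.

Put $Z=\max_j|\sum_it_{ji}|$. The $t_{ji}$ are centered, so symmetrization and (5) give, for large $m$,

$$EZ\ge\tfrac12E\max_j\Big|\sum_i\sigma_it_{ji}\Big|\gtrsim Q^{\alpha/2}a_m .$$

Changing one sample changes $Z$ by $O(\epsilon_m)$, so $\operatorname{Var}Z\lesssim a_m$ by the Efron–Stein inequality. Hence $Z\ge EZ/2$ with high probability.

As $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, one of the functions $\pm v_j$ has $\Lambda\ge Z-(2D/b)^2a_m$. For large $m$ all these functions are feasible for $w(1+2Q)$, because $\min f>b$. Taking $Q$ large proves the claim.

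*Collapse.* Fix $\epsilon>0$. Take $\delta$ from the definition of roundness, small enough that $1-2b\delta\ge\|h\|$. Suppose $\|\hat u_1-\hat u_2\|_\infty\ge\epsilon$. Then

$$h+v_{\hat\theta}=2b\,\frac{\hat u_1+\hat u_2}2+(\hat\eta_1-b)\hat u_1+(\hat\eta_2-b)\hat u_2$$

has norm at most $1-2b\delta$. Some parameter attains $w(1)$, and $J_n$ is bounded, so optimality of $\hat\theta$ implies

$$w(1)-w(1-2b\delta)\lesssim n. \tag{6}$$

On the other hand, we can choose $T$ and $r$ so that $w(1)\le Ta_m$ and $w(r)\ge2Ta_m$ hold, for large $m$, with probability as close to one as we wish. By concavity, the left side of (6) is then at least $2b\delta Ta_m/(r-1)$. This contradicts (6) when $a_m/n$ is large. Therefore $\|\hat u_1-\hat u_2\|_\infty\to0$ in probability, and Lemma 1 gives (b). ∎

**Model is a kernel ball** We now drop (E) and obtain exact results. Let $K$ be the unit ball of an infinite-dimensional reproducing kernel Hilbert space $H$ of mean-zero functions, with continuous kernel $k$. Other radii are obtained by rescaling $k$. For bounded sequences in $H$, weak convergence and uniform convergence coincide. Let $\mu_1\ge\mu_2\ge\dots>0$ be the nonzero eigenvalues of $k$ on $L^2(\nu)$; they are summable.

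Put $\phi(x)=k(x,\cdot)/f(x)$ and $B=\max_x\|\phi(x)\|$. Then $\langle v,\phi(x)\rangle=v(x)/f(x)$ and $E\phi(X)=0$. The Fisher information of an unlabeled sample is the operator

$$F=E[\phi\otimes\phi],\qquad\langle v,Fv\rangle=\int v^2/f\,d\nu .$$

By the min-max principle, its eigenvalues $\mu_j(f)$ lie between $\mu_j/\max f$ and $\mu_j/\min f$. Define

$$S_f(\kappa)=\sum_j\frac{m\mu_j(f)}{(m\mu_j(f)+\kappa)^2}.$$

This function decreases continuously from $\infty$ to $0$. For $t>0$, let $\kappa_m(t)$ be the solution of $S_f(\kappa)=t$.

The gain from fitting noise with a given squared norm is

$$W(t)=\max\{\Lambda(v):\|v\|^2\le t\},$$

a concave nondecreasing function. The next lemma finds its slope. The proof linearizes a penalized likelihood, in the manner of Cox and O'Sullivan (1990), but needs no assumption on eigenvalues or eigenfunctions.

**Lemma 2** *Suppose $m\to\infty$, $\kappa\to\infty$, and $S_f(\kappa)$ stays bounded. Then $W$ has supergradient $\kappa/2$ at a random point $T=S_f(\kappa)+o_P(1)$.*

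*Proof.* Let $v_\kappa$ maximize $\Lambda(v)-\kappa\|v\|^2/2$ over $H$, and put $T=\|v_\kappa\|^2$. Then $W(t)-\kappa t/2\le W(T)-\kappa T/2$ for all $t$, which is the supergradient property. It remains to compute $T$. Define

$$A=mF+\kappa I,\qquad\psi_i=A^{-1/2}\phi(x_i),\qquad z=\sum_i\psi_i,\qquad\hat M=\sum_i\psi_i\otimes\psi_i .$$

Then $M=E\hat M=I-\kappa A^{-1}$ lies between $0$ and $I$. Also $\|\psi_i\|\le B/\sqrt\kappa$, which we may assume is at most $1/4$.

*Step 1: $\zeta=mE\|\psi_1\|^4$ tends to zero.* Let $\Pi_l$ project onto the first $l$ eigenvectors of $F$, and let $\delta_l=\max_x\|(I-\Pi_l)\phi(x)\|$. The set $\phi(\mathcal X)$ is compact, so $\delta_l\to0$. Splitting $\phi$ along $\Pi_l$ gives

$$\langle\phi,A^{-1}\phi\rangle\le\frac{B^2}{m\mu_l(f)}+\delta_l\|A^{-1}\phi\| .$$

Since $mE\|A^{-1}\phi\|^2=S_f(\kappa)$, we obtain $\zeta\le2B^4/(m\mu_l(f)^2)+2\delta_l^2S_f(\kappa)$. Let $m\to\infty$ and then $l\to\infty$.

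*Step 2: with $s_i=\langle z,\psi_i\rangle$, the quantities $\|\hat M-M\|$, $\sum_is_i^4$ and $\|(\hat M-M)z\|$ tend to zero in probability.* The squared Hilbert–Schmidt norm of $\hat M-M$ has mean at most $\zeta$. This settles the first quantity.

For the second, write $s_1=\|\psi_1\|^2+Y$, where $Y=\sum_{j\ne1}\langle\psi_j,\psi_1\rangle$. Given $\psi_1$, the terms of $Y$ are independent, centered and bounded by $\|\psi_1\|$, with total variance at most $\|\psi_1\|^2$. Thus $E[Y^4\mid\psi_1]\le4\|\psi_1\|^4$, and $E\sum_is_i^4\le40\zeta$.

For the third, we use the inequality

$$\Big\|\sum_ir_i\psi_i\Big\|^2\le\|\hat M\|\sum_ir_i^2,\qquad r_i\in\mathbb R. \tag{7}$$

Let $D_i=\psi_i\otimes\psi_i-M/m$, so that $(\hat M-M)z=\sum_{i,j}D_i\psi_j$. The diagonal terms sum to $\sum_i\|\psi_i\|^2\psi_i-Mz/m$. This tends to zero by (7), Step 1, and $\|z\|/m\le B/\sqrt\kappa$. Both $D_i$ and $\psi_j$ are centered, so off-diagonal terms are uncorrelated unless they share both indices. Hence

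$$E\Big\|\sum_{i\ne j}D_i\psi_j\Big\|^2\le2m^2E\big[\|\psi_1\|^2\langle\psi_1,\psi_2\rangle^2\big]\le2\zeta .$$

*Step 3: linearization.* In the variable $y=A^{1/2}v$, the penalized likelihood is

$$\Gamma(y)=\sum_i\log(1+\langle y,\psi_i\rangle)-\tfrac12\langle y,(I-M)y\rangle .$$

With high probability, $\max_i|s_i|\le1/4$ and $\|\hat M-M\|\le1/2$. By Step 2 and (7),

$$\nabla\Gamma(z)=(M-\hat M)z+\sum_i\frac{s_i^2}{1+s_i}\,\psi_i=o_P(1).$$

For $\|y-z\|\le1$ we have $|\langle y,\psi_i\rangle|\le1/2$, and therefore

$$-\nabla^2\Gamma(y)\succeq\tfrac49(\hat M+I-M)\succeq\tfrac29I .$$

By concavity, once $\|\nabla\Gamma(z)\|<1/9$, the maximizer of $\Gamma$ lies within $9\|\nabla\Gamma(z)\|$ of $z$. It follows that $\|v_\kappa-\sum_i\chi_i\|=o_P(1)$, where $\chi_i=A^{-1}\phi(x_i)$.

*Step 4: the norm.* The sum $\sum_i\chi_i$ has covariance $G=mA^{-2}F$, with trace $S_f(\kappa)$ and norm at most $1/(4\kappa)$. So $\|\sum_i\chi_i\|^2$ has mean $S_f(\kappa)$ and variance at most

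$$mE\|\chi_1\|^4+2\operatorname{tr}G^2\le\Big(\frac{B^2}{\kappa^2}+\frac1{2\kappa}\Big)S_f(\kappa)\to0 .\qquad∎$$

Suppose $m\to\infty$, and fix $0<t_-<t_1<t_2<t_+$ and $\epsilon>0$. Lemma 2 and concavity give, with high probability,

$$\frac{\kappa_m(t_+)}2\ \le\ \frac{W(t_2)-W(t_1)}{t_2-t_1}\ \le\ \frac{\max\{\kappa_m(t_-),\epsilon n\}}2, \tag{8}$$

where the left inequality is asserted only if $\kappa_m(t_+)\to\infty$.

We next determine how much norm a parameter leaves for fitting noise. Define

$$\rho(\theta)=\eta_1\sqrt{1-\|u_1\|^2}+\eta_2\sqrt{1-\|u_2\|^2}.$$

For $\theta\in\Theta_f$, Jensen's inequality gives

$$\rho(\theta)^2\le\sum_c\eta_c(1-\|u_c\|^2)=\rho(\theta^\flat)^2-\eta_1\eta_2\|u_1-u_2\|^2. \tag{9}$$

**Lemma 3** *If $m/n\to\infty$, the following holds almost surely. Let $\theta^*$ be a limit point of $\hat\theta$, and let $\theta\in\Theta_f$ satisfy $1+u_c>b$ everywhere. If $0<t<\rho(\theta)^2$ and $t'>\rho(\theta^*)^2$, then*

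$$J(\theta^*)-J(\theta)\ge\liminf\frac{W(t)-W(t')}n .$$

*Proof.* Along the relevant subsequence $\hat u_c\to u_c^*$ weakly, so

$$\|\hat u_c-u_c^*\|^2=\|\hat u_c\|^2-\|u_c^*\|^2+o(1)\le1-\|u_c^*\|^2+o(1).$$

Since $\theta^*\in\Theta_f$, we get $\limsup\|v_{\hat\theta}\|\le\rho(\theta^*)$. The maximum of (1) is therefore at most $nJ(\theta^*)+W(t')+o(n)$.

For a lower bound, let $v$ attain $W(t)$. By Lemma 1, $v\to0$ uniformly, and hence weakly. Put $\rho_c=\sqrt{1-\|u_c\|^2}$ and

$$\tilde u_c=u_c+\frac{\rho_c}{\rho(\theta)}\,v .$$

If $\rho_c=0$, then $\tilde u_c=u_c$. Otherwise $\|\tilde u_c\|^2\le1-\rho_c^2(1-t/\rho(\theta)^2)+o(1)$, which is eventually less than one. Also $1+\tilde u_c\ge b$ eventually.

So $\tilde\theta=(\eta,\tilde u_1,\tilde u_2)$ belongs to $\Theta$, tends to $\theta$, and has $v_{\tilde\theta}=v$. Its value in (1) is $nJ(\theta)+W(t)+o(n)$. Comparing the two bounds proves the lemma. ∎

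We can now state the counterpart of (3) for a vanishing fraction of labels.

**Theorem 2** *Let $K$ be a kernel ball and $\theta^\circ$ interior. Suppose $m/n\to\infty$ and $\kappa_m(t)/n\to\beta(t)<\infty$ for every $t>0$. Then the distance from $\hat\theta$ to the set*

$$\operatorname*{argmax}_{\theta\in\Theta_f}\ \Big\{E[\log p(C,X\mid\theta)]-\frac12\int_{\rho(\theta)^2}^1\beta(t)\,dt\Big\} \tag{10}$$

*tends to zero in probability.*

*Proof.* Apply (8) on each interval of a partition of $[t_1,t_2]\subset(0,\infty)$. Where $\beta(t_+)=0$, use zero as the lower bound. As $\beta$ is monotone, refining the partition and letting $\epsilon\to0$ gives

$$\frac{W(t_2)-W(t_1)}n\to\frac12\int_{t_1}^{t_2}\beta(t)\,dt$$

in probability. Pass to a subsequence on which this holds almost surely for all rational endpoints.

In Lemma 3, let $t\uparrow\rho(\theta)^2$ and $t'\downarrow\rho(\theta^*)^2$. We find that the objective in (10) is at least as large at $\theta^*$ as at any $\theta\in\Theta_f$ with $\rho(\theta)>0$ and $1+u_c>b$.

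For an arbitrary $\theta\in\Theta_f$ and $s\in(0,1]$, replace each $u_c$ by $(1-s)u_c+sh$. The resulting $\theta_s\in\Theta_f$ satisfies the lower constraint strictly. By concavity,

$$\rho(\theta_s)\ge(1-s)\rho(\theta)+s\rho(\theta^\flat), \tag{11}$$

which is positive and, by (9), at least $\rho(\theta)$. Since $J(\theta_s)\to J(\theta)$ as $s\to0$, the comparison extends to $\theta$. ∎

The first term of (10) is maximized at the truth. The second does not involve the labels, and by (9) it favors equal class densities. The balance between the two depends on a single number.

**Theorem 3** *Let $K$ be a kernel ball, and put*

$$S=\sum_j\frac{m\mu_j}{(m\mu_j+n)^2}.$$

*(a) If $S\to0$, the estimator is consistent at every interior $\theta^\circ$.*

*(b) If $S\to\infty$, the estimator collapses at every interior $\theta^\circ$.*

*(c) If $S$ does not tend to zero, there is an interior $\theta^\circ$ at which $e(\hat\theta)$ does not tend in probability to the Bayes error.*

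*(d) The model is immune if and only if $\sup_{t>0}\#\{j:t\le\mu_j\le2t\}<\infty$. Otherwise there is a sequence $m(n)$ for which the estimator collapses at every interior $\theta^\circ$.*

*Proof.* Changing $\mu$ by a factor of at most $r$ changes $m\mu/(m\mu+\kappa)^2$ by a factor of at most $r$. Changing $\kappa$ in the same way changes it by a factor of at most $r^2$. So for fixed $f$ and $a>0$, $S_f(an)$ is within constant factors of $S$. Note also that $S\le mn^{-2}\sum_j\mu_j$, so $m/n\to\infty$ whenever $S$ stays away from zero.

(a) Along a subsequence with $m/n$ bounded, we have $\max_\theta\Lambda(v_\theta)\le2\|\sum_i\phi(x_i)\|=O_P(\sqrt m)$, and (2) applies. Along a subsequence with $m/n\to\infty$, Theorem 2 applies with $\beta=0$.

(b) Here $\kappa_m(2)/n\to\infty$. Suppose a limit point has $\rho(\theta^*)<\rho(\theta^\flat)$, and choose rationals $\rho(\theta^*)^2<t'<t<\rho(\theta^\flat)^2$. Lemma 3 and (8) give $J(\theta^*)-J(\theta^\flat)=\infty$, which is impossible. So $u_1^*=u_2^*$ by (9), and $\theta^*=\theta^\flat$ by Lemma 1.

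(c) Pass to a subsequence with $S\ge4t_0$, where $0<t_0<1$. Orthonormal sequences in $H$ tend to zero uniformly. We can therefore choose $h$ with $\|h\|^2=1-t_0$ and $\|h\|_\infty<1/2$. For $f=1+h$ we have $S_f(n)\ge2t_0$, that is, $\kappa_m(2t_0)\ge n$.

Let $g$ be a unit eigenvector of $F$, whose eigenvalue $\mu$ will be chosen small. Since $E[(g/f)^2]=\mu$, we may choose the sign of $g$ so that $\max g/f\ge\sqrt\mu$. For small $\epsilon>0$, define the interior parameter

$$\eta^\circ=\tfrac12-\tfrac12\epsilon\sqrt\mu,\qquad u_1^\circ=h+\epsilon g/\eta_1^\circ,\qquad u_2^\circ=h-\epsilon g/\eta_2^\circ .$$

Its marginal is $f$. Its conditional probability of class 1 is $\eta^\circ+\epsilon g/f$, which exceeds $1/2$ on a nonempty open set. So the rule that always selects class 2 is strictly worse than the Bayes rule. We show that the estimator produces this rule.

Let $\theta^*$ be a limit point, and put $\Delta=u_1^*-u_2^*$. Lemma 3, (8) and (9) give

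$$J(\theta^*)-J(\theta^\flat)\ge\tfrac12\big(t_0-\rho(\theta^*)^2\big)\ge\tfrac b4\|\Delta\|^2 .$$

(If $\rho(\theta^*)^2=t_0$, the first inequality comes from Lemma 1.) In the other direction, Pinsker's inequality and $\log(1+a)\le a$ give

$$\begin{aligned}J(\theta^*)-J(\theta^\flat)&\le-2(\eta^*-\eta^\circ)^2+\sum_c\eta_c^\circ\int(1+u_c^\circ)\frac{u_c^*-h}f\,d\nu\\&=-2(\eta^*-\eta^\circ)^2+\epsilon\langle g,F\Delta\rangle .\end{aligned}$$

Together these yield

$$\tfrac b4\|\Delta\|^2+2(\eta^*-\eta^\circ)^2\le\epsilon\mu\|\Delta\| .$$

Thus $\|\Delta\|\le4\epsilon\mu/b$ and $|\eta^*-\eta^\circ|\le\epsilon\mu\sqrt{2/b}$. Under $\theta^*$, the conditional probability of class 1 is

$$\eta^*+\eta_1^*\eta_2^*\,\frac\Delta f\ \le\ \frac12-\frac12\epsilon\sqrt\mu+\epsilon\mu\Big(\sqrt{2/b}+\frac Bb\Big).$$

The constant $B$ does not depend on $g$ or $\epsilon$. For small $\mu$ the right side is below $1/2$, so along the subsequence the classifier eventually selects class 2 everywhere.

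(d) We have $S=V(n/m)/n$, where $V(t)=\sum_jt\mu_j/(\mu_j+t)^2$. An eigenvalue in $[2^it,2^{i+1}t]$, with $i\in\mathbb Z$, contributes at most $2^{1-|i|}$ to $V(t)$. If the counts are bounded, then $V$ is bounded and (a) applies to every $m(n)$.

Otherwise, for each $n$ there is $t\le1$ with at least $n^2$ eigenvalues in $[t,2t]$. Take $m=\lceil n/t\rceil$. Each of these eigenvalues contributes at least $4/25$ to $V(n/m)$. So $S\ge4n/25$, and (b) applies. ∎

**A summary** 1) Abundant unlabeled data estimate the marginal correctly. 2) In a round model satisfying (E), they also merge the class densities once $a_m$ is of larger order than $n$. 3) In a kernel ball, the Bayes error is reached at all interior distributions exactly when $S\to0$.

**An example: degradation with smooth densities** Let $\mathcal X$ be the circle of length one, and let $K$ consist of the mean-zero functions with $\int(u')^2\le R^2$. Take $R=5$, $b=1/20$, $\eta^\circ=3/5$, and class densities

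$$1-0.6\cos2\pi x,\qquad1+0.9\cos2\pi x .$$

The model is correct and the marginal is uniform. The Bayes error is

$$\tfrac12-\tfrac12\int_0^1|0.2-0.72\cos2\pi x|\,dx\approx0.262 .$$

The eigenvalues are $R^2/(2\pi l)^2$ for $l\ge1$, each occurring twice. A Riemann sum gives $S_f(\kappa)\sim R\sqrt m/(4\kappa^{3/2})$ when $m/\kappa\to\infty$. If $m/n^3\to0$, the error therefore tends to $0.262$. If $m/n^3\to\infty$, it tends to $0.4$.

If $m/n^3\to\tau\in(0,\infty)$, then $\beta(t)=(R^2\tau/16)^{1/3}t^{-2/3}$. By Theorem 2, the estimator approaches the maximizers over $\Theta_f$ of

$$J(\theta)+\tfrac32\big(R^2\tau\rho(\theta)^2/16\big)^{1/3}.$$

The truth is never among them. Along the path in (11) starting at $\theta^\circ$, the first term falls by $O(s^2)$, while the second rises at least linearly in $s$.

With a larger $R$ and a smaller $b$, we can take nearly disjoint class densities and $\eta^\circ$ slightly above $1/2$. Unlabeled data then move the error from nearly zero to nearly $1/2$.

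**Discussion** For the Sobolev balls described above, the threshold is $m\asymp n^{1+2s/d}$. Any fixed fraction of labels stays below it, which is why (3) cannot detect the phenomenon.

Even infinite smoothness need not give protection. The periodic Gaussian kernel, restricted to mean-zero functions, has eigenvalues proportional to $e^{-a|l|^2}$ for $l\in\mathbb Z^d\setminus\{0\}$. By Theorem 3(d), its ball is immune for $d=1$. It is not immune for $d\ge2$, because a circle centered at the origin can contain arbitrarily many lattice points.

## 5. Avoiding Collapse in Practice

One remedy is to multiply the unlabeled log-likelihood by a weight $\omega=\omega(n)\in(0,1]$, as Nigam et al. (2000) do. Cozman et al. (2003) saw no general reason for this procedure to help. Our results supply one.

The weighted objective is proportional to $(n/\omega)J_n+\Lambda$. In our proofs, $n$ enters only as the multiplier of $J_n$ and through the convergence of $J_n$ to $J$. Theorems 1, 2 and 3(a)–(c) therefore hold with $n/\omega$ in place of $n$. For a ball of $W^{s,2}$ with $s>d/2$, the weighted estimator is consistent at all interior distributions if and only if

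$$\omega\,m^{d/(2s+d)}=o(n).$$

Weights can thus be necessary in a correct model. The condition still allows $\omega m/n\to\infty$, so the unlabeled data may carry almost all of the total weight.

A second remedy is to change the shape of the model. Let $\Theta$ now be any set of continuous, strictly positive joint densities that is compact in the supremum norm. Call it *open at $\theta^\circ$* if, for every $\epsilon>0$, each marginal of the model that is close enough to $f$ is the marginal of some $\theta$ within $\epsilon$ of $\theta^\circ$. For convex sets, this is related to the notion of stability studied by Papadopoulou (1977). The following result is an argument in the style of Berge's (1963) maximum theorem. It also allows vanishing modeling errors.

**Theorem 4** *Such a model is open at $\theta^\circ$ if and only if $\hat\theta\to\theta^\circ$ in probability for every sequence $m(n)$ and every sequence of sampling distributions that tends to $p(\cdot\mid\theta^\circ)$ in total variation.*

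*Proof.* Write $f_\theta$ for the marginal of $\theta$. By compactness, uniformly in $\theta$,

$$J_n(\theta)=J(\theta)+o_P(1),\qquad\Lambda(f_\theta-f)=-m\,\mathrm{KL}(f\,\|\,f_\theta)+o_P(n+m).$$

Along subsequences with $m/n$ bounded, (2) applies. Along those with $m/n\to\infty$, the second relation gives $f_{\hat\theta}\to f$. If the model is open, some $\tilde\theta\to\theta^\circ$ has the same marginal as $\hat\theta$. Then $J_n(\hat\theta)\ge J_n(\tilde\theta)\to J(\theta^\circ)$, so $\hat\theta\to\theta^\circ$.

If the model is not open, there are $\epsilon>0$ and model marginals $f_n\to f$ such that all parameters with marginal $f_n$ are at distance at least $\epsilon$ from $\theta^\circ$. Sample from $p(c\mid x,\theta^\circ)f_n(x)$. For fixed $n$ and $m\to\infty$, we have $f_{\hat\theta}\to f_n$. By compactness, we can choose $m(n)$ so that $\hat\theta$ is at distance at least $\epsilon/2$ from $\theta^\circ$ with probability at least $1/2$. ∎

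Mixtures with shared components, as in Miller and Uyar (1996), provide open models. Let

$$p(c,x\mid\theta)=\int q(x\mid z)\,G_c(dz),$$

where $z$ lies in a compact metric space, $q$ is a continuous positive family of densities, and $G_c$ is any nonnegative measure of mass $\eta_c\in[b,1-b]$. Suppose that the marginal determines $G=G_1+G_2$, and that $b<\eta^\circ<1-b$.

If a sequence of marginals tends to $f$, then their mixing measures $G$ tend weakly to $G^\circ$. Approximate $dG_1^\circ/dG^\circ$ in $L^1(G^\circ)$ by a continuous function $s$ with values in $[0,1]$. The pair $(sG,(1-s)G)$ has the required marginal, and its joint density is eventually as close to the truth as we wish. So the model is open at $\theta^\circ$, although unlabeled data cannot identify its classes.

We close by showing that size alone does not decide immunity. Take sufficiently regular orthonormal wavelets on the torus, and fix $s>d/2$. Let $K$ consist of the mean-zero functions whose coefficients at level $j$ are bounded by $r2^{-j(s+d/2)}$. Choose $r$ so small that $\|u\|_\infty\le1-b$ on $K$. This Hölder–Zygmund ball satisfies (E) with $\alpha=d/s$.

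The resulting model is open at every parameter. To change one coefficient of the marginal by $\delta$, move the two class coefficients along the segment toward their common upper or lower bound. Each moves by at most $|\delta|/b$. On $K$, convergence of every coefficient implies uniform convergence, so openness follows. By Theorem 4, the model is immune.

Now, for any $\epsilon>0$, consider

$$K_\epsilon=\{u:\|u\|^2+\epsilon\|u\|_2^2\le1\},\qquad(1+\epsilon)^{-1/2}K\subseteq K_\epsilon\subseteq K .$$

This set satisfies (E) with the same $\alpha$. In its norm, the midpoint of $u,u'\in K_\epsilon$ has squared length at most $1-\epsilon\|u-u'\|_2^2/4$, so by compactness $K_\epsilon$ is round. By Theorem 1, the estimator collapses at every interior distribution when $m/n^{1+2s/d}\to\infty$. An arbitrarily small change in the constraint has turned immunity into collapse.

## 6. Conclusion

Correctness of a model does not protect semi-supervised maximum likelihood from degradation. In round models satisfying (E), enough unlabeled data erase the distinction between the classes at every interior distribution. For kernel balls we have given the kind of necessary and sufficient condition that Cozman et al. (2003) asked for, in the case of a correct model, together with the limit of the estimator at the transition.

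Several questions remain. Theorem 1 does not describe the window in which $a_m$ and $n$ are comparable. It also does not cover sets that fail to be round, such as the usual Lipschitz ball. Our collapse theorems constrain the densities themselves, and constraints on log-densities would require a different analysis. It would be especially useful to learn whether flexible non-convex generative models also trade class structure for a better fit to noise.
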